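# A short proof of the first order conditions for convex matrix-valued problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graña Drummond and Iusem gave two characterizations of the minimizers, in the positive semidefinite order, of a differentiable convex matrix-valued objective subject to differentiable convex matrix inequalities. One has multipliers depending on a vector parameter and holds under Slater's condition. The other has nonnegative linear operators as multipliers and assumes in addition a condition of linear independence type. We give one short, self-contained proof of both. At a minimizer, the optimality conditions themselves define a nonnegative linear map on a certain subspace. Under the additional condition this subspace is the whole space, so the map is already the multiplier. Under Slater's condition alone, its scalarizations are extended one dimension at a time. We also show that operator multipliers exist at every nondegenerate minimizer of a differentiable problem, convex or not.

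**Key words:** Semidefinite constraints, ideal minimizers, Lagrange multipliers, nonnegative linear maps.

## 1. Introduction

This paper concerns minimization in the space $S^m$ of real symmetric $m\times m$ matrices, where $A\succeq B$ means that $A-B$ is positive semidefinite. A mapping into $S^m$ is *psd-convex* when it satisfies the convexity inequality in this order. The main results of Graña Drummond and Iusem [3], their Theorems 1 and 3, are two systems of Karush-Kuhn-Tucker type for problems with differentiable psd-convex data. The first theorem assumes Slater's condition, and the second assumes also a constraint qualification called (CQ). We follow the numbering of [3]; see also the journal article [4].

Section 2 proves the two classical facts that we need. In Section 3 we prove both theorems under their original hypotheses, using one lemma. Section 4, which is not needed for these proofs, shows that the same argument gives operator multipliers under a condition weaker than (CQ), without convexity or Slater's condition.

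In [3], Theorem 1 is proved by separating a point from a linear image of a cone. This requires the image to be closed, which is not automatic. A feasible descent direction is then obtained from a subsequence argument, continuity of the derivatives and an integral remainder. Theorem 3 rests on all of this: the multipliers of Theorem 1 are shown to be unique and quadratic in the parameter, and operators are recovered by polarization. The first stage can be shortened by using the textbook separation proof of Slater's theorem [8, Section 8.3], or the penalty proof of Haeser and Santos [5]. Both treat real-valued objectives, so the passage to operators remains.

We construct the operators directly. Our proof of Theorem 3 of [3] needs no scalar multiplier theorem, and it uses no separation, extension, compactness or polarization. It consists of a first order expansion and linear algebra. Theorem 1 of [3] costs one more step, the extension of a nonnegative functional, which we prove in full. That step is of Hahn-Banach type, but it yields the multiplier at once. In contrast with the separation proof, there are no auxiliary convex sets, no vanishing multiplier of the objective to exclude, and no separate verification of complementarity.

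The tools are old. The extension argument is due to M. Riesz [9] and Krein (see [6]). Operator multipliers, and the operator form of Farkas' lemma obtained by factoring through a surjective map, go back to Ritter [10] and Craven [1]; see also [2]. Adding multiples of the constraint value to the linearized constraint is familiar from Zowe and Kurcyusz [12]. Our contribution is to observe that (CQ) is exactly the surjectivity of this enlarged linearization, and to derive both theorems from the resulting factorization. No cited result is used in the proofs.

## 2. Psd-convex mappings and nonnegative functionals

We write $A\succ B$ when $A-B$ is positive definite. We start with the gradient inequality.

**Proposition 1.** *If $f:\mathbb R^n\to S^m$ is psd-convex and differentiable, then $f(y)\succeq f(x)+df(x)(y-x)$ for all $x,y\in\mathbb R^n$.*

*Proof.* For $0<s\le1$, convexity gives $f(y)-f(x)\succeq [f(x+s(y-x))-f(x)]/s$. Let $s\downarrow0$. □

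Let $E=S^{r_1}\times\cdots\times S^{r_p}$, with inner product $\langle A,B\rangle=\sum_i\operatorname{tr}[A^iB^i]$ and with $\succeq$, $\succ$ understood in every component. A linear map $\Lambda$ from a subspace of $E$ to $S^m$ is *nonnegative* if $A\succeq0$ implies $\Lambda(A)\succeq0$. Linear functionals are the case $m=1$. The following is the Riesz-Krein extension theorem for $E$.

**Proposition 2.** *Let $L$ be a subspace of $E$ containing some $P\succ0$. Every nonnegative linear functional $\lambda$ on $L$ has a nonnegative linear extension to $E$.*

*Proof.* Since $E$ is finite dimensional, it suffices to extend $\lambda$ to $L+\mathbb RB$ for one $B\notin L$. For large $c$ we have $-cP\preceq B\preceq cP$, so $L$ has elements both below and above $B$. As $\lambda$ preserves order, there is a real number $\beta$ with

$$\sup\{\lambda(A):A\in L,\ A\preceq B\}\le\beta\le\inf\{\lambda(A):A\in L,\ A\succeq B\}.$$

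Assign to $A+sB$ the value $\lambda(A)+s\beta$, for $A\in L$ and $s\in\mathbb R$. Suppose that $A+sB\succeq0$. If $s>0$, then $-A/s\preceq B$, and if $s<0$, then $-A/s\succeq B$. In either case the choice of $\beta$ gives $\lambda(A)+s\beta\ge0$. For $s=0$ this is the hypothesis. □

## 3. First order optimality conditions under psd constraints

Given differentiable mappings $f:\mathbb R^n\to S^m$ and $g_i:\mathbb R^n\to S^{r_i}$ $(1\le i\le p)$, put $g=(g_1,\dots,g_p):\mathbb R^n\to E$. Problem (CP) is

$$\min f(x)\qquad\text{s.t.}\quad g(x)\preceq0.$$

A point $x^*$ *solves* (CP) if it is feasible and $f(x)\succeq f(x^*)$ for every feasible $x$.

In the first system of [3], the multipliers are linear maps $\mathbf Z^i:S^{r_i}\to S^m$:

$$df(x^*)+\sum_{i=1}^p\mathbf Z^i\,dg_i(x^*)=0\qquad\text{Lagrangian condition,}\tag{1}$$

$$g_i(x^*)\preceq0\quad(1\le i\le p)\qquad\text{primal feasibility,}\tag{2}$$

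$$\mathbf Z^i\text{ is nonnegative}\quad(1\le i\le p)\qquad\text{dual feasibility,}\tag{3}$$

$$\mathbf Z^i(g_i(x^*))=0\quad(1\le i\le p)\qquad\text{complementarity.}\tag{4}$$

The accompanying constraint qualification at $x^*$, written $\operatorname{Ker}(h)\cap V=\{0\}$ in [3], is the following.

**(CQ)** If $Z\in E$ satisfies $\langle Z,dg(x^*)w\rangle=0$ for all $w\in\mathbb R^n$ and $\operatorname{tr}[Z^ig_i(x^*)]=0$ for all $i$, then $Z=0$.

We express these conditions through the linear map $T:\mathbb R^n\times\mathbb R^p\to E$ with components

$$T_i(w,\tau)=dg_i(x^*)w+\tau_i\,g_i(x^*).$$

Condition (CQ) says that only $0$ is orthogonal to $\operatorname{Im}(T)$. Thus *(CQ) holds if and only if $T$ is onto.*

Next, tuples $(\mathbf Z^1,\dots,\mathbf Z^p)$ correspond bijectively to linear maps $\mathbf Z:E\to S^m$, through $\mathbf Z(A)=\sum_i\mathbf Z^i(A^i)$. Condition (3) says that $\mathbf Z$ is nonnegative, and (1) and (4) together say that

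$$\mathbf Z(T(w,\tau))=-df(x^*)w\qquad\text{for all }(w,\tau).\tag{5}$$

The idea of the proof is to read (5) as the definition of $\mathbf Z$.

**Lemma 1.** *Assume that $x^*$ solves (CP) and that $T(\hat w,\hat\tau)\prec0$ for some $(\hat w,\hat\tau)$. Then (5) defines a nonnegative linear map $\mathbf Z:\operatorname{Im}(T)\to S^m$.*

*Proof.* We claim that

$$T(w,\tau)\preceq0\quad\Longrightarrow\quad df(x^*)w\succeq0.\tag{6}$$

Suppose first that $T(w,\tau)\prec0$. As $s\downarrow0$,

$$g_i(x^*+sw)=(1-s\tau_i)\,g_i(x^*)+s\,[\,T_i(w,\tau)+o(1)\,].\tag{7}$$

For small $s>0$ both terms on the right are $\preceq0$, for every $i$. Hence $x^*+sw$ is feasible, and $f(x^*+sw)-f(x^*)\succeq0$. Dividing by $s$ and letting $s\downarrow0$ gives $df(x^*)w\succeq0$. If only $T(w,\tau)\preceq0$, apply this to $(w,\tau)+\varepsilon(\hat w,\hat\tau)$ and let $\varepsilon\downarrow0$. This proves (6).

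If $T(w,\tau)=0$, then (6) applied to $\pm(w,\tau)$ gives $df(x^*)w=0$. So (5) defines a linear map on $\operatorname{Im}(T)$. If $T(w,\tau)\succeq0$, then (6) applied to $-(w,\tau)$ gives $-df(x^*)w\succeq0$. So this map is nonnegative. □

The next theorem, in the case of (CQ), is Theorem 3 of [3].

**Theorem 1.** *Let $x^*\in\mathbb R^n$, and assume that*

*i) $f,g_1,\dots,g_p$ are differentiable and psd-convex;*

*ii) (Slater's condition) $g(\hat x)\prec0$ for some $\hat x\in\mathbb R^n$;*

*iii) (CQ) holds at $x^*$, or $m=1$.*

*Then $x^*$ solves (CP) if and only if (1)–(4) hold for some linear maps $\mathbf Z^i:S^{r_i}\to S^m$. Under (CQ), these maps are unique.*

*Proof.* Let $e=(1,\dots,1)\in\mathbb R^p$. Proposition 1, applied to each $g_i$, gives

$$T(x-x^*,e)\preceq g(x)\qquad\text{for all }x\in\mathbb R^n.\tag{8}$$

($\Rightarrow$) By (8) and ii), $T(\hat x-x^*,e)\prec0$. Lemma 1 gives a nonnegative $\mathbf Z$ on $\operatorname{Im}(T)$ satisfying (5). Under (CQ) we have $\operatorname{Im}(T)=E$, so $\mathbf Z$ is defined on all of $E$ and is the only solution of (5). If $m=1$, extend $\mathbf Z$ to $E$ by Proposition 2, with $P=-T(\hat x-x^*,e)$. In both cases (1), (3) and (4) hold, and (2) is the feasibility of $x^*$.

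($\Leftarrow$) By (2), $x^*$ is feasible. For any feasible $x$, (8) gives $T(x-x^*,e)\preceq0$. By Proposition 1, (5) and the nonnegativity of $\mathbf Z$,

$$f(x)-f(x^*)\succeq df(x^*)(x-x^*)=-\mathbf Z(T(x-x^*,e))\succeq0.\qquad\square$$

The second system of [3] is the case $m=1$ of the first, written for each of the objectives $u^tf(\cdot)u$. This gives Theorem 1 of [3].

**Theorem 2.** *Assume i) and ii) of Theorem 1. Then $x^*$ solves (CP) if and only if there are mappings $Z^i:\mathbb R^m\to S^{r_i}$ $(1\le i\le p)$ such that, for all $u\in\mathbb R^m$ and $w\in\mathbb R^n$,*

$$u^t[df(x^*)w]u+\sum_{i=1}^p\operatorname{tr}[Z^i(u)\,dg_i(x^*)w]=0\qquad\text{Lagrangian condition,}\tag{9}$$

$$g_i(x^*)\preceq0\quad(1\le i\le p)\qquad\text{primal feasibility,}\tag{10}$$

$$Z^i(u)\succeq0\quad(1\le i\le p)\qquad\text{dual feasibility,}\tag{11}$$

$$\operatorname{tr}[Z^i(u)g_i(x^*)]=0\quad(1\le i\le p)\qquad\text{complementarity.}\tag{12}$$

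*Proof.* The functions $\phi_u(x)=u^tf(x)u$ are convex and differentiable, and $x^*$ solves (CP) exactly when it minimizes every $\phi_u$ on the feasible set. Apply Theorem 1 with $m=1$ to each $\phi_u$.

Every linear functional on $S^{r_i}$ has the form $A\mapsto\operatorname{tr}[ZA]$ with $Z\in S^{r_i}$. It is nonnegative if and only if $Z\succeq0$, because the positive semidefinite matrices are the sums of matrices $vv^t$, and $\operatorname{tr}[Zvv^t]=v^tZv$. Hence (1)–(4) for $\phi_u$ are precisely (9)–(12) at $u$. □

Hypothesis iii) cannot simply be deleted from Theorem 1, as Example 2 of [3] shows. In our terms, the map of Lemma 1 exists in that example but has no nonnegative extension to $E$.

## 4. First order necessary conditions under nondegeneracy

Lemma 1 does not use convexity, and its hypothesis on $T$ is automatic when $T$ is onto. So (CQ) alone makes (1)–(4) necessary. Replacing the scalars $\tau_i$ by matrices weakens (CQ) to the following condition.

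**(ND)** If $Z\in E$ satisfies $\langle Z,dg(x^*)w\rangle=0$ for all $w\in\mathbb R^n$ and $g_i(x^*)Z^i=0$ for all $i$, then $Z=0$.

This is the dual form, for several blocks, of the transversality or nondegeneracy condition of Shapiro and Fan [11]. Its relation to the surjectivity of a map similar to the one below is studied in [7]. Taking traces shows that (CQ) implies (ND).

**Theorem 3.** *Assume that $f,g_1,\dots,g_p$ are differentiable, that $x^*$ solves (CP), and that (ND) holds at $x^*$. Then (1)–(4) hold for some linear maps $\mathbf Z^i:S^{r_i}\to S^m$.*

*Proof.* For $H=(H_1,\dots,H_p)$ with $H_i\in\mathbb R^{r_i\times r_i}$, define $\widetilde T(w,H)\in E$ by

$$\widetilde T_i(w,H)=dg_i(x^*)w+H_i\,g_i(x^*)+g_i(x^*)H_i^t.$$

For $Z\in E$ we have

$$\langle Z,\widetilde T(w,H)\rangle=\langle Z,dg(x^*)w\rangle+2\sum_{i=1}^p\operatorname{tr}[g_i(x^*)Z^iH_i].$$

Thus (ND) says that $\widetilde T$ is onto. In particular, $\widetilde T$ takes a value $\prec0$. In place of (7) we use

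$$(I+sH_i)\,g_i(x^*+sw)\,(I+sH_i)^t=g_i(x^*)+s\,[\,\widetilde T_i(w,H)+o(1)\,].$$

If $\widetilde T(w,H)\prec0$, then for small $s>0$ the right side is $\preceq0$ and $I+sH_i$ is invertible, so $x^*+sw$ is feasible. The rest of the proof of Lemma 1 applies unchanged to $\widetilde T$. It gives a nonnegative linear map $\mathbf Z:E\to S^m$ with $\mathbf Z(\widetilde T(w,H))=-df(x^*)w$ for all $(w,H)$. The choice $H_i=\tau_iI/2$ yields (5), and hence (1) and (4). Condition (3) follows from the nonnegativity of $\mathbf Z$, and (2) holds by assumption. □

The following example shows that (ND) is strictly weaker than (CQ).

**Example 1.** Take $n=p=1$, $r_1=2$, $g_1(x)=\operatorname{diag}(-x,-1)$ and $f(x)=xM$ with $M\succeq0$. Then $x^*=0$ solves (CP). Condition (CQ) fails, since $T$ cannot map $\mathbb R^2$ onto the three dimensional space $S^2$. On the other hand, $g_1(0)Z=0$ forces $Z=\operatorname{diag}(z,0)$, and then $\langle Z,dg(0)w\rangle=-zw$, so (ND) holds. The multiplier given by Theorem 3 is $\mathbf Z(A)=A_{11}M$.
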